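\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\e{\mathbf{e}}
\newcommand\X{\mathbf{X}}
\newcommand\U{\mathbf{U}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\eps{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{Large-Sample Limits of Confidence Bound Search over\\ Linear, Polyhedral and Low-Rank Monotonic Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phan and Learned-Miller propose to search for lower confidence bounds on the mean of a distribution on $[0,1]$ by searching over order functions that fit into a mixed-integer linear program. We determine how well this search can do over three classes of monotonic order functions, for large i.i.d.\ samples and a fixed significance level below $1/2$. We compare $\sqrt n$ times the median width with the efficient value $z\sigma$. For linear order functions the local minimax value is exactly $z\sigma^*$, where $\sigma^*$ is an explicit concave envelope of the standard deviation. At the uniform distribution this is about $20\%$ above $z\sigma$, and the ratio is unbounded in general. If each level set is cut out by $K\le\exp(n^{1/100})$ linear constraints, the best worst-case excess over $z\sigma$ has order $1/\log^2(K+1)$. If each level set depends in an arbitrary way on $K\le n^{1/100}$ linear forms of the sorted sample, it has order $K^{-3/2}$.
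\end{abstract}

\section{Introduction}
\subsection{Goals}

We ask how tight a lower confidence bound for a mean can be when it must rank the samples by a simple statistic. The data are $n$ i.i.d.\ observations from an unknown distribution on $[0,1]$.

Fix $\alpha\in(0,1/2)$. Let $\Phi$ and $\phi$ be the standard normal CDF and density, and let $z:=\Phi^{-1}(1-\alpha)$. The positive constants $c$, $C$ and $n_0$ depend only on $\alpha$ and may change from line to line. Samples are always sorted, so they lie in $\Omega_n:=\{\x:0\le x_1\le\dots\le x_n\le1\}$.

We represent a distribution by its quantile function. The set $\cQ$ of nondecreasing functions $Q:[0,1]\to[0,1]$ is convex and compact in $L^2[0,1]$. The mean and standard deviation are
\[
\mu(Q):=\int_0^1Q,\qquad \sigma(Q):=\|Q-\mu(Q)\|_2 .
\]
Under $\P_Q$, the vector $\X$ is a sorted i.i.d.\ sample from $Q$. We identify $\x\in\R^n$ with the step function equal to $x_i$ on $(\frac{i-1}n,\frac in]$. Thus $\mu(\x)$ and $\sigma(\x)$ are the sample mean and standard deviation, and $\|\x\|_1=\frac1n\sum_i|x_i|$.

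\begin{definition}[$T$-optimal bound \cite{buehler,PL}]
An \emph{order function} is a Borel function $T:\Omega_n\to\R$. It is \emph{monotonic} if $T(\x)\le T(\y)$ whenever $\x\le\y$ coordinatewise. Its \emph{level sets} are the sets $\{\y\in\Omega_n:T(\y)\ge t\}$. The \emph{$T$-optimal bound} is
\[
b_T(\x):=\inf\{\mu(Q):Q\in\cQ,\ \P_Q(T(\X)\ge T(\x))>\alpha\}.
\]
\end{definition}

We use three facts from \cite[Section 2]{PL}. The bound $b_T$ is \emph{valid}, meaning that $\P_Q(b_T(\X)>\mu(Q))\le\alpha$ for every $Q$. It is \emph{ordered by $T$}, meaning that it is a nondecreasing function of $T$. It is also the largest valid bound ordered by $T$. Any limit on the quality of $b_T$ therefore applies to all such bounds.

\begin{definition}[Width and regret]
The \emph{width} of $b_T$ at $Q$ is the median
\[
W_n(T,Q):=\inf\big\{w:\P_Q\big(\sqrt n\,(\mu(Q)-b_T(\X))\le w\big)\ge1/2\big\}.
\]
The \emph{regret} of $T$ is $\rho_n(T):=\sup_{Q\in\cQ}\,[W_n(T,Q)-z\sigma(Q)]$.
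\end{definition}

The choice $Q\equiv0$ shows that $\rho_n(T)\ge0$. The benchmark $z\sigma(Q)$ is the width given by the normal approximation. Valid bounds can attain it asymptotically \cite{ming,RW}.

Phan and Learned-Miller \cite{PL} approximate $b_T$ from below by a mixed-integer linear program (MILP). They propose \emph{automated bound search}, the minimization of a loss of $b_T$ over $T$, as a future application. Their program needs a linear description of the level sets of $T$. This leads to three questions.

\begin{enumerate}
\item \textbf{Linear Order Functions.} The MILP has linear size when $T(\x)=\sum_ic_ix_i$. This covers the sample mean and Anderson's bound \cite{anderson}. How good is $b_T$ for the best weights?
\item \textbf{Polyhedral Order Functions.} For nonlinear $T$, Appendix A of \cite{PL} suggests replacing each level set by a list of linear constraints. How long must the list be?
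\item \textbf{Low-Rank Order Functions.} With auxiliary variables, a MILP can combine a few linear forms of the sample in complicated ways. The approximate Gaffke bound of \cite{PL}, for instance, is a quantile of $100$ such forms. How many forms are needed?
\end{enumerate}

\subsection{Results}

We answer the three questions for monotonic $T$ and large $n$. Each lower bound is matched by a construction.

\begin{enumerate}
\item \textbf{Linear Order Functions.} Let $0<\mu(Q)<1$, and allow the weights to depend on $Q$ and $n$. The best worst-case width over a small neighborhood of $Q$ tends to $z\sigma^*(Q)$, as $n$ grows and the neighborhood then shrinks (Theorem~\ref{thm:linear}). Theorem~\ref{thm:formula} gives a formula for $\sigma^*$. We have $\sigma^*>\sigma$ whenever the support has at least four points, and $\sigma^*/\sigma$ is unbounded. For the uniform distribution the ratio is about $1.20$.

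\item \textbf{Polyhedral Order Functions.} With $K\le\exp(n^{1/100})$ constraints per level set, the best regret has order $1/\log^2(K+1)$ (Theorem~\ref{thm:poly}). So polynomially many constraints leave a regret of order at least $1/\log^2n$. Unrestricted monotonic order functions achieve $O(n^{-1/3})$.

\item \textbf{Low-Rank Order Functions.} With $K\le n^{1/100}$ linear forms per level set, the best regret has order $K^{-3/2}$ (Theorem~\ref{thm:rank}). The lower bound allows any number of auxiliary variables, real or integer.
\end{enumerate}

These losses belong to $b_T$ itself. They would remain if the discretization, sampling and solver errors of the MILP were all zero.

\textbf{Limitations.}
\begin{itemize}
\item We have not optimized $n_0$ or the exponent $1/100$. The results say nothing about sample sizes as small as those in the experiments of \cite{PL}.
\item The lower bounds concern the worst case over a neighborhood or over $\cQ$. We make no claim about the width at a single distribution.
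\item The rank counts only the rows of a MILP in which the sample appears. It is not the total size of the program.
\end{itemize}

Section~\ref{sec:transfer} reduces the study of $b_T$ to a deterministic problem of approximating $\sigma$. Sections~\ref{sec:linear}, \ref{sec:poly} and \ref{sec:rank} solve that problem for the three classes. Proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:related} discusses earlier work and the sources of our techniques.

\section{From Confidence Bounds to Approximations of \texorpdfstring{$\sigma$}{sigma}}
\label{sec:transfer}

Throughout this section $n\ge n_0$.

\subsection{A Sufficient Condition for Small Regret}

Let $S(\x):=\mu(\x)-z\sigma(\x)/\sqrt n$ be the normal-approximation bound. Any order function close to $S$ has small regret.

\begin{lemma}
\label{lem:student}
The bound $S-Cn^{-5/6}$ is valid. If $T$ is monotonic and $|T-S|\le d/\sqrt n$ on $\Omega_n$, then $\rho_n(T)\le2d+Cn^{-1/3}$.
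\end{lemma}

\subsection{Sampling Noise as a Shift}

A converse is harder, because $T$ may depend on $n$ and may be very irregular. Even for linear $T$ we cannot assume that $T(\X)$ is nearly normal. We avoid this by perturbing the distribution slightly at random. The perturbation absorbs the sampling noise, apart from a common shift of all the observations. Set
\[
\eps:=n^{-1/40},\qquad M:=\lceil\eps^{-5}\rceil,\qquad
B:=\Big\{v(u)=\sum_{k=1}^Ma_k\cos(\pi ku):\ \|v\|_\infty\le\eps^{12}\Big\}.
\]
Let $V$ be uniformly distributed on the $M$-dimensional symmetric convex body $B$. Every $v\in B$ has mean zero, and Bernstein's inequality for trigonometric polynomials gives
\begin{equation}
\label{eq:bernstein}
\|v'\|_\infty\le C\eps^7,\qquad\|v''\|_\infty\le C\eps^2 .
\end{equation}
Let $u_i:=(i-\frac12)/n$, and write $g[n]:=(g(u_1),\dots,g(u_n))$ for a function $g$.

\begin{definition}[Regular quantile function]
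A function $Q\in C^2[0,1]$ is \emph{regular} if $\eps\le Q\le1-\eps$, $\ \eps\le Q'\le1/\eps$ and $|Q''|\le1/\eps$.
\end{definition}

The regular functions form a convex set. If $Q$ is regular, $v\in B$ and $|s|\le\log n$, then $Q+v+s/\sqrt n\in\cQ$.

\begin{lemma}[Coupling]
\label{lem:coupling}
Let $Q$ be regular. Let $\U$ be a sorted i.i.d.\ uniform sample independent of $V$, and put $Z_n:=n^{-1/2}\sum_i(Q(U_i)-\mu(Q))$. On an extended probability space there is a random function $\tilde V$, uniform on $B$ and independent of $\U$, such that with probability at least $1-\eps$,
\[
\max_i\Big|(Q+V)(U_i)-(Q+\tilde V)(u_i)-\frac{Z_n}{\sqrt n}\Big|\le\frac{\eps}{\sqrt n}.
\]
\end{lemma}

\subsection{A Necessary Condition for Small Regret}

Fix a monotonic $T$ and $m\in(0,1)$, and let $R:=\{\x:b_T(\x)>m\}$. We approximate $R$ by one level set $L$. Choose a finite subset of $R$ that is a $1/n$-net of $R$ in the maximum norm. Let $t$ be the least value of $T$ on this net, and let $L:=\{T\ge t\}$. If $R$ is empty, let $L$ be empty. Since $b_T$ is ordered by $T$ and $T$ is monotonic,
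\begin{equation}
\label{eq:net}
L\subseteq R,\qquad\text{and}\qquad \x\in R,\ \ \y\in\Omega_n,\ \ \y\ge\x+1/n\ \Longrightarrow\ \y\in L .
\end{equation}
For $g=Q+v$ with $Q$ regular and $v\in B$, define the \emph{threshold}
\[
\tau(g):=\inf\{s\in[-\log n,\log n]:\ g[n]+s/\sqrt n\in L\},\qquad\inf\emptyset:=\infty .
\]
The threshold approximately determines the probability that $b_T$ exceeds $m$.

\begin{lemma}[Power]
\label{lem:power}
Let $Q$ be regular with $\mu(Q)=m$, and let $0\le h\le\frac14\log n$. Put $p(h):=\E\,\P_{Q+V+h/\sqrt n}(b_T(\X)>m)$. Then
\[
\Big|p(h)-\E\,\Phi\Big(\frac{h-\tau(Q+V)}{\sigma(Q)}\Big)\Big|\le\frac{C\eps}{\sigma(Q)} .
\]
Moreover $p(0)\le\alpha$. If $W_n(T,Q+v+h/\sqrt n)<h$ for all $v\in B$, then $p(h)\ge1/2$.
\end{lemma}

Small regret then forces the threshold to be close to $z\sigma$. We use $\tanh$ only to truncate large values, with $\tanh\infty=1$.

\begin{lemma}[Stability]
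\label{lem:stable}
Let $\delta:=\rho_n(T)+\eps\le1$. Let $Q$ be regular with $\mu(Q)=m$ and $\sigma(Q)\ge1/40$. Then $D:=\tau(Q+V)-z\sigma(Q)$ satisfies
\[
|\E\tanh D|+\E\tanh^2D\le C\delta .
\]
\end{lemma}

The second moment alone would bound the first by $C\sqrt\delta$. The sharp rates below depend on the stronger bound $C\delta$.

\section{Linear Order Functions}
\label{sec:linear}

Let $\mathcal L$ be the class of functions $T(\x)=c_0+\sum_ic_ix_i$ on $\Omega_n$ with $c_1,\dots,c_n\ge0$. For such $T$ the threshold is affine, apart from truncation. Validity forces it to lie above the convex function $z\sigma$, up to a small error. This suggests the following definition.

\begin{definition}[Concave envelope]
Let $\cQ_m:=\{Q\in\cQ:\mu(Q)=m\}$. For $Q\in\cQ_m$, let $\sigma^*(Q)$ be the infimum of $\ell(Q)$ over all continuous affine functions $\ell$ on $L^2$ with $\ell\ge\sigma$ on $\cQ_m$.
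\end{definition}

\begin{theorem}[Best linear order]
\label{thm:linear}
Let $Q\in\cQ$ with $0<\mu(Q)<1$. Then
\[
\lim_{r\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T\in\mathcal L}\ \sup_{G\in\cQ:\ \|G-Q\|_2\le r}W_n(T,G)=z\sigma^*(Q).
\]
The same holds with $\limsup$ in place of $\liminf$.
\end{theorem}

To compute $\sigma^*(Q)$, let $F$ be the CDF of $Q$ and let $m=\mu(Q)$. Let $\nu$ be the law of $1-F(U)$ for $U$ uniform on $[0,1]$. It has mean $m$. Restrict the measure $|p-m|\,\nu(dp)$ to $p<m$ and to $p>m$, and let $\nu_-$ and $\nu_+$ be the images of the two parts under $p\mapsto|p-m|$. They have the same total mass $d$. Let $a(t)$ and $b(t)$ be nondecreasing functions that carry Lebesgue measure on $(0,d)$ to $\nu_-$ and $\nu_+$.

\begin{theorem}[Formula for the envelope]
\label{thm:formula}
Let $0<m<1$ and $f(s):=\sqrt{m(1-m)s^2-s}$. Then
\[
\sigma^*(Q)=\nu(\{m\})\sqrt{m(1-m)}+\int_0^df\Big(\frac1{a(t)}+\frac1{b(d-t)}\Big)\,dt .
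\]
Moreover:
\begin{enumerate}
\item $\sigma^*(Q)>\sigma(Q)$ if the support of $F$ has at least four points.
\item $\Lambda(Q)/\sqrt2\le\sigma^*(Q)\le\Lambda(Q)$, where $\Lambda(Q):=\int_0^1\sqrt{F(y)(1-F(y))}\,dy$.
\item The ratio $\sigma^*/\sigma$ is unbounded over nonconstant $Q\in\cQ$.
\end{enumerate}
\end{theorem}

For the uniform distribution, $\nu$ is Lebesgue measure, $d=1/8$ and $a(t)=b(t)=\sqrt{2t}$. Substituting $t=\frac18\sin^2\theta$ and writing $w=\sin\theta+\cos\theta$ gives
\[
\sigma^*=\frac14\int_0^{\pi/2}\sqrt{w+w^2-w^3}\,d\theta\approx0.347,\qquad\sigma=\frac1{\sqrt{12}}\approx0.289 .
\]
At widths proportional to $1/\sqrt n$, this loss corresponds to about $45\%$ more observations.

\textbf{Note.} The quantity $z\Lambda$ is the asymptotic width of Stringer's bound, a classical linear bound from auditing \cite{bickel,PvZ}. By part 2, a search over linear orders improves on that constant by a factor of at most $\sqrt2$, in the sense of Theorem~\ref{thm:linear}.

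\section{Polyhedral Order Functions}
\label{sec:poly}

Let $\mathcal P_K$ be the class of monotonic $T$ for which every level set is the intersection of $\Omega_n$ with at most $K$ closed half-spaces. The half-spaces may depend on the level in any way.

\begin{theorem}[Best polyhedral order]
\label{thm:poly}
For $n\ge n_0$ and $1\le K\le\exp(n^{1/100})$,
\[
\frac c{\log^2(K+1)}\le\inf_{T\in\mathcal P_K}\rho_n(T)\le\frac C{\log^2(K+1)} .
\]
\end{theorem}

For the lower bound, the threshold is a maximum of at most $K+1$ affine functions, and we show that it must follow the curvature of $\sigma$ in exponentially many directions. The upper bound rests on the next lemma. Its error is uniform over $\cQ$, including distributions of very small variance.

\begin{lemma}[Polyhedral approximation]
\label{lem:net}
For each integer $J\ge1$ there is a set $\mathcal H_J$ of at most $e^{CJ}$ functions $f$ with $\|f\|_\infty\le J^2$ such that, for all $Q\in\cQ$,
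\[
\sigma(Q)-24/J^2\le\max_{f\in\mathcal H_J}\ip fQ\le\sigma(Q).
\]
\end{lemma}

Define
\begin{equation}
\label{eq:SJ}
S_J(\x):=\min_{f\in\mathcal H_J}\Big(\mu(\x)-\frac z{\sqrt n}\ip f\x\Big).
\end{equation}
If $zJ^2\le\sqrt n$, each linear function in \eqref{eq:SJ} has nonnegative weights, so $S_J$ is monotonic. Lemma~\ref{lem:student} then gives
\begin{equation}
\label{eq:SJregret}
\rho_n(S_J)\le C(J^{-2}+n^{-1/3}).
\end{equation}
In particular, $J=\lceil n^{1/6}\rceil$ gives a monotonic order function with regret $O(n^{-1/3})$.

\section{Low-Rank Order Functions}
\label{sec:rank}

Let $\mathcal R_K$ be the class of monotonic $T$ for which every level set has the form $\{\y\in\Omega_n:A\y\in\mathcal D\}$. Here $A$ is a real $K\times n$ matrix and $\mathcal D$ is any subset of $\R^K$. Both may depend on the level.

This class contains $\mathcal P_K$. It also contains every monotonic $T$ whose level sets have MILP descriptions in which $\y$ occurs in at most $K$ rows, apart from those defining $\Omega_n$. One example is the approximate Gaffke bound of \cite{PL} with $K$ draws, whatever values are drawn.

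\begin{theorem}[Best order of rank $K$]
\label{thm:rank}
For $n\ge n_0$ and $1\le K\le n^{1/100}$,
\[
cK^{-3/2}\le\inf_{T\in\mathcal R_K}\rho_n(T)\le CK^{-3/2}.
\]
\end{theorem}

For the lower bound we find two quantile functions with the same mean that $A$ cannot distinguish and whose standard deviations differ by $cK^{-3/2}$. The next lemma shows that a well-chosen $A$ allows no larger difference.

\begin{lemma}[Linear forms that determine $\sigma$]
\label{lem:forms}
For all integers $N,n\ge1$ there is a matrix $A$ with at most $CN$ rows, one of which computes $\mu$, with the following property. If $\x,\y\in\Omega_n$, $\e\in\R^n$ and $A\x=A(\y+\e)$, then
\[
|\sigma(\x)-\sigma(\y)|\le C\big(N^{-3/2}+N^6\|\e\|_1\big).
\]
\end{lemma}

With this $A$, the upper bound is attained by the value of a linear program:
\begin{equation}
\label{eq:TN}
T_N(\x):=\max\{S_N(\y):\ \y\in\Omega_n,\ \e\ge0,\ A(\y+\e)=A\x\}.
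\end{equation}
So integer variables do not improve the rate in $K$.

\textbf{Note.} Fix a small target regret $\rho$ and let $n$ be large. By Theorems~\ref{thm:poly} and \ref{thm:rank}, reaching it takes $\exp(\Theta(\rho^{-1/2}))$ plain linear constraints, but only $\Theta(\rho^{-2/3})$ linear forms of the sample.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:transfer}}

\begin{proof}[Proof of Lemma~\ref{lem:student}]
Fix $Q$ and write $\mu=\mu(Q)$, $\sigma=\sigma(Q)$ and $Z_n=\sqrt n(\mu(\X)-\mu)$. If $\sigma=0$ then $S(\X)=\mu$ almost surely, and \eqref{eq:student} below is immediate. So assume $\sigma>0$. The third absolute central moment is at most $\sigma^2$, and the Berry--Esseen theorem gives
\begin{equation}
\label{eq:BE}
\sup_y|\P(Z_n\le\sigma y)-\Phi(y)|\le\frac1{\sigma\sqrt n}.
\end{equation}
It follows that, for either sign,
\begin{equation}
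\label{eq:quantile}
\P(\pm Z_n>\sigma y+C/\sqrt n)\le1-\Phi(y)\qquad(0\le y\le z+1).
\end{equation}
To see this, let $C_1=1/\phi(z+2)$. If $\sigma\sqrt n\ge C_1$, raising $y$ by $C_1/(\sigma\sqrt n)\le1$ lowers $1-\Phi(y)$ by at least the error in \eqref{eq:BE}. Otherwise Chebyshev's inequality bounds the left side by $C_1^2/C^2$, which is at most $1-\Phi(z+1)$ for large $C$.

Next, $\sigma(\X)^2-\sigma^2=\frac1n\sum_i((X_i-\mu)^2-\sigma^2)-(\mu(\X)-\mu)^2$. Each of the two terms has second moment at most $\sigma^2/n$. Hence $\E(\sigma(\X)-\sigma)^2\le4/n$, and
\[
\P(|\sigma(\X)-\sigma|>n^{-1/3})\le4n^{-1/3}.
\]
We have $\sqrt n(S(\X)-\mu)=Z_n-z\sigma(\X)$. Apply \eqref{eq:quantile} to $Z_n$ with $y=z+Cn^{-1/3}$ and to $-Z_n$ with $y=Cn^{-1/3}$. This gives
\begin{equation}
\label{eq:student}
\P\big(S(\X)>\mu+Cn^{-5/6}\big)\le\alpha,\qquad
\P\big(\sqrt n(\mu-S(\X))\le z\sigma+Cn^{-1/3}\big)\ge\tfrac12 .
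\end{equation}
The first inequality is the validity claim. It also shows that $T-d/\sqrt n-Cn^{-5/6}$ is a valid bound ordered by $T$. Hence $b_T\ge S-2d/\sqrt n-Cn^{-5/6}$, and the second inequality bounds the regret.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
All error terms below are uniform over regular $Q$. Note that $n^{-1/2}=\eps^{20}$.

Put $U_0=0$. For $i<j$, the difference $U_j-U_i$ has the law of $U_{j-i}$. Bernstein's inequality for the binomial distribution and a union bound show that, with probability at least $1-1/n$,
\[
\Big|U_j-U_i-\frac{j-i}n\Big|\le\frac Cn\Big(\sqrt{(j-i)\log n}+\log n\Big)\qquad(0\le i<j\le n).
\]
Call this event $\mathcal E$. Let $\beta$ interpolate the values $\beta(u_i)=U_i-u_i$ linearly, and let it be constant on the two end intervals. Put $f=Q'\beta$, and let $\omega$ denote the modulus of continuity. On $\mathcal E$,
\[
\|\beta\|_\infty\le C\sqrt{\frac{\log n}n},\qquad
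\omega(f,1/M)\le\frac{\omega(\beta,1/M)+\|\beta\|_\infty/M}{\eps}\le\frac C\eps\sqrt{\frac{\log n}{nM}}=o\Big(\frac\eps{\sqrt n}\Big).
\]
Apply Jackson's approximation operator to the even periodic extension of $f$. It yields a constant $\xi_0$ and a function $\xi$ in the span of $B$, both determined by $\U$, with
\[
\|f-\xi_0-\xi\|_\infty\le C\omega(f,1/M).
\]
On $\mathcal E$, Taylor's theorem and \eqref{eq:bernstein} give, for all $v\in B$ and all $i$,
\begin{align}
(Q+v)(U_i)&=(Q+v)(u_i)+f(u_i)+O\big(\eps^{-1}\|\beta\|_\infty^2+\eps^7\|\beta\|_\infty\big)\notag\\
&=(Q+v+\xi)(u_i)+\xi_0+o(\eps/\sqrt n).\label{eq:taylor}
\end{align}
Take $v=0$ and average over $i$. We have $\sum_i\cos(\pi ku_i)=0$ for $1\le k\le M$, and $\frac1n\sum_iQ(u_i)=\mu(Q)+O(1/(\eps n))$. Therefore $\xi_0=Z_n/\sqrt n+o(\eps/\sqrt n)$.

It remains to absorb $\xi$ into $V$. On $\mathcal E$ we have $\|\xi\|_\infty\le C\eps^{19}\sqrt{\log n}$. The set $B\cap(B+\xi)$ contains $(1-\eps^{-12}\|\xi\|_\infty)B$. So the uniform laws on $B$ and $B+\xi$ have total variation distance at most
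\[
M\eps^{-12}\|\xi\|_\infty\le C\eps^2\sqrt{\log n}=o(\eps).
\]
Given $\U$, choose $\tilde V$ uniform on $B$ and maximally coupled with $V+\xi$. Its conditional law does not depend on $\U$, so it is independent of $\U$. With probability $1-o(\eps)$, the event $\mathcal E$ holds and $\tilde V=V+\xi$. Now use \eqref{eq:taylor} with $v=V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Realize the sample as $X_i=(Q+V)(U_i)+h/\sqrt n$, so that $p(h)=\P(\X\in R)$. Let $g=Q+\tilde V$. By Lemma~\ref{lem:coupling} and Hoeffding's inequality, with probability at least $1-2\eps$ we have $|Z_n|\le\frac12\log n$ and
\[
g[n]+\frac{h+Z_n-\eps}{\sqrt n}\le\X\le g[n]+\frac{h+Z_n+\eps}{\sqrt n}.
\]
On this event, monotonicity and \eqref{eq:net} give
\[
h+Z_n-\eps>\tau(g)\ \Longrightarrow\ \X\in R\ \Longrightarrow\ h+Z_n+2\eps\ge\tau(g).
\]
Since $Z_n$ is independent of $g$, the approximation of $p(h)$ follows from \eqref{eq:BE}. The other two claims follow from the validity of $b_T$ and the definition of $W_n$, because $Q+v+h/\sqrt n$ has mean $m+h/\sqrt n$.
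\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $\sigma=\sigma(Q)\in[\frac1{40},\frac12]$ and $h=z\sigma+\delta$. For $v\in B$,
\[
W_n(T,Q+v+h/\sqrt n)\le z\sigma+z\eps^{12}+\rho_n(T)<h .
\]
Lemma~\ref{lem:power}, applied at $0$ and at $h$, gives
\[
a_1:=\E\,\Phi(-z-D/\sigma)-\alpha\le C\delta,\qquad a_2:=\E\,\Phi(-D/\sigma)-\tfrac12\ge-C\delta .
\]
Consider the function
\[
\Delta(y):=\frac{\Phi(-z-y)-\alpha}{\phi(z)}-\frac{\Phi(-y)-1/2}{\phi(0)} .
\]
It satisfies $\Delta(0)=0$ and $\Delta'(y)=e^{-y^2/2}(1-e^{-zy})$. The derivative has the sign of $y$, and $\Delta''(0)=z>0$. Thus $\Delta(y)\ge c\min(y^2,1)$, also at $y=\infty$, and
\[
c\,\E\tanh^2D\le\E\,\Delta(D/\sigma)=\frac{a_1}{\phi(z)}-\frac{a_2}{\phi(0)}\le C\delta .
\]
The left side is nonnegative, so $a_2\le\phi(0)a_1/\phi(z)\le C\delta$. Hence $|a_2|\le C\delta$. Finally, for all $y\in(-\infty,\infty]$,
\[
\Big|\Phi(-y/\sigma)-\frac12+\frac{\phi(0)}\sigma\tanh y\Big|\le C\tanh^2y .
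\]
Putting $y=D$ and taking expectations gives $|\E\tanh D|\le C\delta$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $m=\mu(Q)$ and $\gamma\in(0,1)$.

\textbf{Lower bound.} Fix $r>0$. By the Hahn--Banach theorem, $(Q,\sigma^*(Q))$ lies in the closed convex hull of $\{(G,s):G\in\cQ_m,\ s\le\sigma(G)\}$. Smooth functions $[0,1]\to(0,1)$ with positive derivative and mean $m$ are dense in $\cQ_m$. So there is a finite convex combination $\bar Q=\sum_j\lambda_jQ_j$ of such functions with
\[
\|\bar Q-Q\|_2\le r/2,\qquad \bar s:=\sum_j\lambda_j\sigma(Q_j)\ge\sigma^*(Q)-\gamma .
\]
Note that $\bar s>0$, and that $\bar Q$ and all the $Q_j$ are regular for large $n$.

Fix $h>0$. Suppose that for infinitely many $n$ some $T\in\mathcal L$ has $W_n(T,G)<h$ for all $G$ within distance $r$ of $Q$. It suffices to show that $h\ge z\bar s$. Limits below are along these $n$.

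Lemma~\ref{lem:power} gives $p(h)\ge1/2$ at $\bar Q$. So $R$ is nonempty. Also $T$ is nonconstant, since a constant $T$ has $b_T=0$. Normalize $T$ so that $c_0=0$ and $\sum_ic_i=1$, and write $L=\{T\ge t\}$. Define
\[
\ell(g):=\sqrt n\Big(t-\sum_ic_ig(u_i)\Big),\qquad Y:=\sqrt n\sum_ic_iV(u_i).
\]
We have $\tau(g)=\ell(g)$ when $|\ell(g)|\le\log n$. Otherwise both have the same sign and absolute value at least $\log n$. Let $Z$ be standard normal and independent of $Y$. Lemma~\ref{lem:power} gives
\begin{align}
\P\big(\sigma(G)Z+Y\ge\ell(G)\big)&\le\alpha+o(1)\qquad\text{for }G=\bar Q\text{ and each }G=Q_j,\label{eq:size}\\
\P\big(\sigma(\bar Q)Z+Y\ge\ell(\bar Q)-h\big)&\ge\tfrac12-o(1).\label{eq:pow}
\end{align}

The variable $Y$ is symmetric, so \eqref{eq:size} forces $\ell(G)>0$ for large $n$. Shifting a centered normal variable can only lower the probability of a symmetric interval. Therefore
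\[
\P(\sigma(G)Z+Y\ge\ell(G))=\tfrac12\P(|\sigma(G)Z+Y|\ge\ell(G))\ge\P(\sigma(G)Z\ge\ell(G)).
\]
Thus $\ell(Q_j)\ge z\sigma(Q_j)-o(1)$. Since $\ell$ is affine, $\ell(\bar Q)\ge z\bar s-o(1)$.

The variable $Y$ is also log-concave, being a linear image of the uniform law on a convex body. Hence $\sigma(\bar Q)Z+Y$ has a symmetric density that is nonincreasing on $[0,\infty)$. Suppose $\ell(\bar Q)>h$. By \eqref{eq:size} and \eqref{eq:pow}, the interval $[\ell(\bar Q)-h,\ell(\bar Q)]$ has probability at least $\frac12-\alpha-o(1)$. So the density is at least $(\frac12-\alpha-o(1))/h$ on $[0,\ell(\bar Q)-h]$. By \eqref{eq:pow}, this last interval has probability $o(1)$, so its length is $o(1)$. In all cases $\ell(\bar Q)\le h+o(1)$, and therefore $h\ge z\bar s$.

\textbf{Upper bound.} Bounded functions are dense in $L^2$. So there is an affine function $\ell(G)=\ip fG+f_0$ with $f$ bounded, $\ell>\sigma$ on $\cQ_m$, and $\ell(Q)\le\sigma^*(Q)+\gamma$. By compactness of $\cQ$, for all small $r>0$ we have $\ell(G)\ge\sigma(G)$ whenever $G\in\cQ$ and $|\mu(G)-m|\le3r$. Take such an $r$ with $r\|f\|_2\le\gamma$, and set
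\[
T(\x):=\mu(\x)-z\ell(\x)/\sqrt n .
\]
For large $n$ this function is in $\mathcal L$.

For large $n$ and $|t-m|\le2r$ we claim that $\{T\ge t\}\subseteq\{S\ge t\}$. If $\mu(\x)<m-3r$ then $T(\x)<t$. If $\mu(\x)>m+3r$ then $S(\x)\ge t$. In the remaining case $S(\x)\ge T(\x)$. This proves the claim. By \eqref{eq:student}, no distribution with mean below $t-Cn^{-5/6}$ gives $\{T\ge t\}$ probability above $\alpha$. Thus
\[
b_T(\x)\ge T(\x)-Cn^{-5/6}\qquad\text{whenever }|T(\x)-m|\le2r .
\]

Let $\|G-Q\|_2\le r$. The $L^1$ distance between two quantile functions equals that between their CDFs, so $\E_G\|\X-G\|_1\le1/(2\sqrt n)$. Hence, with probability tending to one uniformly in $G$, we have $|T(\X)-m|\le2r$ and $\ell(\X)\le\ell(G)+\gamma\le\sigma^*(Q)+3\gamma$. By \eqref{eq:quantile}, $\sqrt n(\mu(G)-\mu(\X))\le\gamma$ with probability at least $\Phi(\gamma)>1/2$ for large $n$. Together these give $W_n(T,G)\le z\sigma^*(Q)+(3z+2)\gamma$ for large $n$, uniformly in $G$.
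\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $\mathbf 1_p$ be the indicator of $(1-p,1]$, which is the Bernoulli$(p)$ quantile function. Then $Q=\int\mathbf 1_p\,\nu(dp)$. This formula is an affine homeomorphism between $\cQ_m$ and the probability measures on $[0,1]$ with mean $m$. The extreme points of the latter set are its members with at most two support points. So the extreme points of $\cQ_m$ are $\mathbf 1_m$ and
\[
Q_{a,b}:=\frac b{a+b}\mathbf 1_{m-a}+\frac a{a+b}\mathbf 1_{m+b},\qquad0<a\le m,\quad0<b\le1-m .
\]
The function $Q_{a,b}$ equals $a/(a+b)$ on an interval of length $a+b$, and is $0$ or $1$ elsewhere. Therefore
\[
\sigma(Q_{a,b})^2=m(1-m)-\int Q_{a,b}(1-Q_{a,b})=m(1-m)-\frac{ab}{a+b}.
\]

We use a standard fact of Choquet theory \cite[Sections I.3--I.4]{alfsen}. On a metrizable compact convex set, the concave envelope of a continuous convex function at a point is the maximum of its integral over probability measures on the extreme points with that barycenter.

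Such a measure gives $\mathbf 1_m$ the mass $\nu(\{m\})$. Let $\pi$ be its remaining part, viewed as a measure on pairs $(a,b)$. The barycenter condition says exactly that $\tilde\pi:=\frac{ab}{a+b}\pi$ has marginals $\nu_-$ and $\nu_+$. Also
\[
\int\sigma(Q_{a,b})\,d\pi=\int f(1/a+1/b)\,d\tilde\pi .
\]
The function $f$ is concave on $[1/(m(1-m)),\infty)$, and $1/a$ and $1/b$ are integrable under the marginals. Among couplings with given marginals, the integral of a concave function of the sum is largest when the two terms are oppositely ordered \cite{CSS}. This proves the formula.

For part 1, Minkowski's inequality gives $\sigma^*(Q)\ge\sigma(Q)$. Suppose equality holds and $Q$ is nonconstant. Then $G-m$ is a nonnegative multiple of $Q-m$ for almost every extreme point $G$ in a representation of $Q$, and some of these multiples are positive. Extreme points take at most three values, so $Q$ does too.

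For part 2, $\Lambda(Q)=\int\sigma(\mathbf 1_p)\,\nu(dp)$ is affine and continuous in $Q$. It therefore suffices to show that $\Lambda/\sqrt2\le\sigma\le\Lambda$ at the extreme points. The upper bound is the triangle inequality. For the lower bound, the two terms of $Q_{a,b}$ have nonnegative covariance. If their standard deviations are $s_1$ and $s_2$, then $\sigma^2\ge s_1^2+s_2^2\ge(s_1+s_2)^2/2=\Lambda^2/2$.

For part 3, take $1-F(y)=\min(1,t/y^2)$ on $(0,1)$ and let $t\downarrow0$. Then $\Lambda\sim\frac12\sqrt t\log(1/t)$, while $\sigma^2\le t+t\log(1/t)$. Now apply part 2.
\end{proof}

\subsection{Proofs of Section~\ref{sec:poly}}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
We use the entropy bound for monotone functions \cite[Theorem 2.7.5]{vdVW}: for $0<\eta\le1$, the set $\cQ$ has an $\eta$-net in $L^2$ with at most $e^{C/\eta}$ elements.

Let $s\in[24/J^2,1/2]$ be a power of $2$, and consider $Q$ with $s/2<\sigma(Q)\le s$. Put $g=Q-\mu(Q)$ and $\sigma=\sigma(Q)$. Since $g$ is monotone, $|g|\le\sigma/\sqrt s\le\sqrt s$ on $[s,1-s]$. On the two end intervals, which have length $s$, we have $|g|\le1$. After rescaling, the entropy bound gives a $(\sqrt s/J)$-net of size $e^{CJ}$ for these functions on each of the three intervals.

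Join the three nets and subtract the mean from each resulting function. We obtain at most $e^{CJ}$ functions $\tilde g$, each with mean zero and $\|\tilde g\|_\infty\le2$. For each such $Q$, one of them satisfies
\[
\|g-\tilde g\|_2^2\le3s/J^2\le6\sigma/J^2 .
\]
Let $\mathcal H_J$ consist of $0$ and of those functions $\tilde g/\|\tilde g\|_2$, over all $s$, that are bounded by $J^2$. There are at most $2\log_2J$ values of $s$, so $|\mathcal H_J|\le e^{CJ}$.

The upper inequality is Cauchy--Schwarz. If $\sigma<24/J^2$, the lower inequality holds with $f=0$. Otherwise $\|g-\tilde g\|_2\le\sigma/2$. Then $\|\tilde g\|_2\ge12/J^2$, so $f=\tilde g/\|\tilde g\|_2$ belongs to $\mathcal H_J$, and $\ip fg>0$. The distance from $g$ to the line spanned by $f$ is at most $\|g-\tilde g\|_2$. Hence
\[
\ip fQ=\ip fg\ge\sqrt{\sigma^2-6\sigma/J^2}\ge\sigma-6/J^2 .\qedhere
\]
\end{proof}

For the two remaining lower bounds, take $m=1/2$ and $\delta=\rho_n(T)+\eps$. We may assume that $\delta$ is below a small constant, since otherwise there is nothing to prove. Fix a smooth function $\chi:\R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\frac13,\frac23]$. We will use that $Q'\ge1/10$ implies $\sigma(Q)\ge1/(10\sqrt{12})>1/40$.

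\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\textbf{Upper bound.} Let $J=\lfloor(\log K)/C\rfloor$, with $C\ge1$ as in Lemma~\ref{lem:net}. If $J\ge1$, then $S_J\in\mathcal P_K$ and \eqref{eq:SJregret} applies. The term $n^{-1/3}$ is at most $J^{-2}$ because $J\le n^{1/100}$. If $J=0$, then $K$ is bounded and we apply Lemma~\ref{lem:student} to $T=\mu$.

\textbf{Lower bound.} Let $T\in\mathcal P_K$. Since $L$ is convex, $\tau$ is a convex function. For fixed $g$, each constraint of $L$ is a lower bound on the shift $s$, an upper bound on $s$, or a condition not involving $s$. The type does not depend on $g$. So wherever $\tau$ is finite, it is the maximum of a fixed list of at most $K+1$ affine functions, one of which is the constant $-\log n$.

Let $J=8\lceil\log_2(K+2)\rceil$. Let $\zeta$ be a nonzero multiple of $\chi''$ with $|\zeta'|\le1/4$. For $\omega\in[-1,1]^J$ put
\[
Q_\omega(u):=\frac14+\frac u2+\frac1J\sum_{j=1}^J\omega_j\,\zeta(Ju-j+1).
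\]
The bumps have disjoint supports and are orthogonal to all affine functions of $u$. Therefore
\begin{equation}
\label{eq:cube}
\mu(Q_\omega)=\frac12,\qquad\sigma(Q_\omega)^2=\frac1{48}+\frac{\|\zeta\|_2^2}{J^3}\sum_j\omega_j^2 .
\end{equation}
Both $Q_\omega$ and $Q_\omega'$ take values in $[\frac14,\frac34]$, and $|Q_\omega''|\le CJ=o(1/\eps)$. By \eqref{eq:bernstein}, Lemma~\ref{lem:stable} applies to $Q_\omega+w$ for every $w\in\eps^{-1}B$.

We first turn that lemma into the pointwise estimate
\begin{equation}
\label{eq:pointwise}
|\tau(Q_\omega)-z\sigma(Q_\omega)|\le C\delta .
\end{equation}
Write $Q=Q_\omega$ and fix $w\in\eps^{-1}B$. Since $\delta$ is small, Markov's inequality shows that $|\tau(Q+w+V)-z\sigma(Q+w)|\le1$ with probability above $1/2$. By symmetry of $B$, this holds at both $v$ and $-v$ for some $v$. Convexity gives $\tau(Q+w)\le z+1$. Hence, for every $v\in B$,
\[
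\tau(Q+v)\le(1-\eps)\tau(Q)+\eps\,\tau(Q+v/\eps)\le(1-\eps)\tau(Q)+C\eps .
\]
The left side is at least $-1$ for some $v$, so $|\tau(Q)|\le C$. Thus $\tau(Q+v)\le\tau(Q)+C\eps$ for all $v\in B$. Convexity also gives
\[
\tau(Q+v)\ge2\tau(Q)-\tau(Q-v)\ge\tau(Q)-C\eps .
\]
So the variable $D$ of Lemma~\ref{lem:stable} always lies within $C\eps$ of the bounded number $\tau(Q)-z\sigma(Q)$. The estimate $|\E\tanh D|\le C\delta$ now gives \eqref{eq:pointwise}.

By the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov}, there are $2^{J/8}\ge K+2$ vectors in $\{-1,1\}^J$ that differ pairwise in at least $J/8$ coordinates. At two of them, $\omega$ and $\omega'$, the same affine function attains the maximum that defines $\tau$. Their midpoint $\bar\omega$ then satisfies
\[
\tau(Q_{\bar\omega})\ge\tfrac12\big(\tau(Q_\omega)+\tau(Q_{\omega'})\big).
\]
At least $J/8$ coordinates of $\bar\omega$ vanish. By \eqref{eq:cube}, $\sigma(Q_\omega)=\sigma(Q_{\omega'})\ge\sigma(Q_{\bar\omega})+c/J^2$. With \eqref{eq:pointwise} this gives $\delta\ge c/J^2$. Finally $J\le Cn^{1/100}$, so $\eps=o(J^{-2})$ and $\rho_n(T)\ge c/J^2$.
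\end{proof}

\subsection{Proofs of Section~\ref{sec:rank}}

We need a version of a classical width estimate that tolerates errors in the measurements.

\begin{lemma}
\label{lem:width}
For each integer $N\ge1$ there are at most $CN$ linear functionals on $C[0,1]$ with the following property. Let $\Psi$ be a primitive of a function of total variation at most $2$. If every functional takes the same value on $\Psi$ and on $E\in C[0,1]$, then
\[
\|\Psi\|_\infty\le CN^{-3/2}+CN^{3/2}\|E\|_\infty .
\]
\end{lemma}

\begin{proof}
We may assume $N=4^k$. Consider the $i$th dyadic interval of length $2^{-l}$. Let $d_{l,i}(\Psi)$ be the value of $\Psi$ at its midpoint minus the average of the values at its ends. Then
\[
\sum_i|d_{l,i}(\Psi)|\le2^{-l},\qquad|d_{l,i}(E)|\le2\|E\|_\infty .
\]
Our first $N+1$ functionals are the evaluations at multiples of $1/N$. Refining the piecewise linear interpolant of $\Psi$ one dyadic level at a time gives
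\[
\|\Psi\|_\infty\le\|E\|_\infty+\sum_{l\ge2k}\max_i|d_{l,i}(\Psi)| .
\]
The levels $l\ge3k$ contribute at most $2N^{-3/2}$.

For $2k\le l<3k$, choose a prime $p$ with $2^{2k-l/2}\le p\le2^{2k-l/2+1}$. Then $p^6\ge2^l$. So we can assign to the $2^l$ indices $i$ distinct polynomials of degree at most $5$ over $\mathbb F_p$. Their graphs $\Gamma_i\subset\mathbb F_p^2$ have $p$ points each, and any two share at most $5$ points.

For each $q\in\mathbb F_p^2$, add the functional $\sum_{i:q\in\Gamma_i}d_{l,i}$. Its value on $E$ is at most $2^{l+1}\|E\|_\infty$ in absolute value. The average of these functionals over $q\in\Gamma_i$ is
\[
d_{l,i}+\sum_{j\ne i}\frac{|\Gamma_i\cap\Gamma_j|}{p}\,d_{l,j}.
\]
Therefore
\[
|d_{l,i}(\Psi)|\le\frac5p2^{-l}+2^{l+1}\|E\|_\infty\le5\cdot2^{-2k-l/2}+2^{l+1}\|E\|_\infty .
\]
Summing over $2k\le l<3k$ proves the bound. These levels use at most $\sum_{l\ge2k}4\cdot2^{4k-l}=8N$ functionals.
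\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
For $\x\in\R^n$ let $P\x(u):=\int_0^u(\x-\mu(\x))$. For $1\le j\le\lceil6\log_2N\rceil$ let $N_j=\lceil N2^{-j/6}\rceil$. Rescale the functionals of Lemma~\ref{lem:width}, with parameter $N_j$, to the interval $[2^{-j-1},2^{-j}]$ and to its mirror image about $1/2$. The rows of $A$ compute $\mu(\x)$ and the values of all these functionals on $P\x$. There are at most $1+C\sum_jN_j\le CN$ rows.

Suppose $A\x=A(\y+\e)$. Put $\Psi=P(\x-\y)$ and $E=P\e$. Then $\Psi'$ has total variation at most $2$, $|\Psi'|\le2$, and $\|E\|_\infty\le2\|\e\|_1$. On the two intervals with index $j$, Lemma~\ref{lem:width} gives
\[
|\Psi|\le C2^{-j}N_j^{-3/2}+CN_j^{3/2}\|\e\|_1\le C2^{-3j/4}N^{-3/2}+CN^{3/2}\|\e\|_1 .
\]
Let $w(u):=\min(u,1-u)^{3/4}$. On these intervals $w\ge c2^{-3j/4}\ge cN^{-9/2}$. Outside all the intervals, $\min(u,1-u)\le N^{-6}$. Since $\Psi(0)=\Psi(1)=0$, there we have $|\Psi(u)|\le2\min(u,1-u)\le2N^{-3/2}w(u)$. Thus on all of $[0,1]$,
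\[
|\Psi|\le\eta w,\qquad\eta:=C\big(N^{-3/2}+N^6\|\e\|_1\big).
\]
The function $w$ vanishes at $0$ and $1$, and $w'\in L^2$. So for every $Q\in\cQ$,
\[
\int w\,dQ=-\ip{w'}{Q-\mu(Q)}\le C\sigma(Q).
\]
Integrating by parts once more,
\[
|\sigma(\x)^2-\sigma(\y)^2|=|\ip{\x+\y}{\Psi'}|=\Big|\int\Psi\,d(\x+\y)\Big|\le C\eta\,(\sigma(\x)+\sigma(\y)).
\]
If $\sigma(\x)+\sigma(\y)=0$ there is nothing to prove. Otherwise divide by it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\textbf{Upper bound.} Let $N=\lfloor K/C\rfloor$, with $C\ge1$ as in Lemma~\ref{lem:forms}. If $N=0$, then $K$ is bounded and we use $T=\mu$. Otherwise use $T_N$ from \eqref{eq:TN}.

A feasible pair $(\y,\e)$ has $\mu(\y)=\mu(\x)-\|\e\|_1$. So the feasible set is compact, the maximum is attained, and $T_N$ is upper semicontinuous. It depends on $\x$ only through $A\x$. If $\x'\ge\x$ and $(\y,\e)$ is feasible for $\x$, then $(\y,\e+\x'-\x)$ is feasible for $\x'$. Hence $T_N$ is monotonic, and $T_N\in\mathcal R_K$.

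For every feasible pair, Lemma~\ref{lem:forms} gives
\[
S(\y)\le S(\x)-\|\e\|_1+\frac C{\sqrt n}\big(N^{-3/2}+N^6\|\e\|_1\big)\le S(\x)+\frac{CN^{-3/2}}{\sqrt n},
\]
because $CN^6\le\sqrt n$. The pair $(\x,0)$ is feasible, and $|S_N-S|\le CN^{-2}/\sqrt n$ by Lemma~\ref{lem:net}. Thus $|T_N-S|\le CN^{-3/2}/\sqrt n$. Lemma~\ref{lem:student} gives $\rho_n(T_N)\le C(N^{-3/2}+n^{-1/3})\le CK^{-3/2}$.

\textbf{Lower bound.} Let $T\in\mathcal R_K$, and write $L=\{\y\in\Omega_n:A\y\in\mathcal D\}$. Suppose that $G$ and $G+\psi$ both satisfy the hypotheses of Lemma~\ref{lem:stable} and that $A\psi[n]=0$. We claim that
\begin{equation}
\label{eq:fiber}
|\sigma(G+\psi)^2-\sigma(G)^2|\le C\delta .
\end{equation}
Indeed, $\tau(G+\psi+v)=\tau(G+v)$ for all $v\in B$. So the two variables in Lemma~\ref{lem:stable} are $D$ and $D+\lambda$, where $\lambda=z(\sigma(G)-\sigma(G+\psi))$ and $|\lambda|\le z/2$. The addition formula gives
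\[
\tanh(D+\lambda)=\tanh\lambda+(1-\tanh^2\lambda)\tanh D+O(\tanh^2D).
\]
Taking expectations shows that $|\tanh\lambda|\le C\delta$, which implies \eqref{eq:fiber}.

We now choose $\psi$. Let $J=2K$ and $\kappa=1/(20\int|\chi''|)$. For $a\in\R^J$ put
\[
\Psi(u):=\frac\kappa J\sum_{i=1}^Ja_i\,\chi(Ju-i+1),\qquad\psi:=\Psi' .
\]
The vectors $a$ with $A\psi[n]=0$ form a subspace of dimension at least $J/2$. The orthogonal projection $\Pi$ onto it has trace at least $J/2$, so $\Pi_{jj}\ge1/2$ for some $j$. Let $a$ be the $j$th column of $\Pi$ divided by $\sqrt J$. That column has Euclidean norm at most $1$, so
\[
A\psi[n]=0,\qquad\sum_i|a_i|\le1,\qquad a_j\ge\frac1{2\sqrt J}.
\]
The function $\psi$ has mean zero and vanishes at $0$ and $1$. Also $\int|\psi'|\le1/20$, $|\psi'|\le CJ$ and $|\psi''|\le CJ^2$.

Let $Q$ have mean $1/2$ and derivative $Q'=\frac1{10}+\sqrt{\frac1{100}+(\psi')^2}$. Let $H$ be smooth and nondecreasing with mean zero and total increase $1/10$. Choose it so that $H'$ is supported in the middle third of $[\frac{j-1}J,\frac jJ]$, with $|H'|\le CJ$ and $|H''|\le CJ^2$.

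Each of the four functions $Q$, $Q+\psi$, $Q+H$ and $Q+H+\psi$ has mean $1/2$, derivative at least $1/10$, and total increase at most $0.35$. Their first two derivatives are bounded by $CJ^2=o(1/\eps)$. So all four satisfy the hypotheses of Lemma~\ref{lem:stable}. On the other hand,
\begin{align*}
&\big[\sigma(Q+H+\psi)^2-\sigma(Q+H)^2\big]-\big[\sigma(Q+\psi)^2-\sigma(Q)^2\big]\\
&\qquad=2\ip H\psi=-2\int\Psi H'=-\frac{\kappa a_j}{5J}.
\end{align*}
Applying \eqref{eq:fiber} with $G=Q$ and $G=Q+H$ gives $\delta\ge cJ^{-3/2}$. Since $K\le n^{1/100}$, we have $\eps=o(K^{-3/2})$, and so $\rho_n(T)\ge cK^{-3/2}$.
\end{proof}

\section{Related Works}
\label{app:related}

\subsection{Confidence Bounds}

The optimal bound for a given order goes back to Buehler \cite{buehler}. The search problem studied here, and the examples behind our three classes, come from Phan and Learned-Miller \cite{PL}.

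Without a restriction on the order, the first-order width is understood. Romano and Wolf \cite{RW} constructed valid intervals that are asymptotically efficient. Gaffke's bound \cite{gaffke} was proved valid by Vlassis and Thomas in 2026 (see \cite[Theorem 2.1]{ming}). Ming et al.\ \cite{ming} show that it attains the normal width. Bissias and Learned-Miller \cite{BL} show that it is optimal for its own order among nonnegative distributions. Zhu and Duchi \cite{ZD} give a valid monotone test with optimal local power. The fixed-level efficiency benchmarks in this literature apply to all valid procedures, so they stop at $z\sigma$.

The closest results on linear bounds are those of Bickel \cite{bickel} and of Pap and van Zuijlen \cite{PvZ}, who obtain the constant $z\Lambda$ for Stringer's particular weights. Theorem~\ref{thm:linear} optimizes over all nonnegative weights and all valid nondecreasing transformations of the resulting statistic. We know of no earlier determination of this optimum, or of the best width in terms of the number of constraints or the rank.

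\subsection{Sources of the Techniques}

Averaging over a wide, flat prior is the classical idea behind the convolution and local minimax theorems of H\'ajek and Le Cam \cite[Chapter 8]{vdV}. Lemma~\ref{lem:coupling} carries it out for the whole sorted sample in the maximum norm, which lets monotonicity replace any smoothness assumption on $T$. Lemma~\ref{lem:stable} is a quantitative form of the Neyman--Pearson argument.

Decompositions of a law into two-point laws with the same mean, and their extremal couplings, are studied by Pinelis \cite{pinelis}. We apply this idea to $\nu$ in Theorem~\ref{thm:formula}. The quadratic gain in Lemma~\ref{lem:net} is the usual one in the approximation of convex bodies by polytopes \cite{dudley}. Ben-Tal and Nemirovski \cite{BN} showed that auxiliary variables can make polyhedral approximations of the Euclidean norm exponentially smaller. Theorem~\ref{thm:poly} does not apply to such lifted descriptions, while Theorem~\ref{thm:rank} does.

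The exponent $3/2$ is known in approximation theory as the order of the widths of the Sobolev class $W_1^2$ in the uniform norm \cite{gluskin,kashin,maiorov}. The dyadic decomposition in Lemma~\ref{lem:width} and the trace argument in Theorem~\ref{thm:rank} are standard in that theory. The functionals built from graphs of polynomials follow DeVore \cite{devore}. Theorem~\ref{thm:rank} shows that the same exponent governs the regret of confidence bounds.

\end{document}
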